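\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fourier}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Greedy Inversion of Droplet Holograms:\\ Lower Bounds and Resolution Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The orthogonal matching pursuit (OMP) can locate droplets exactly from a digital hologram if they are far enough apart. Denis, Lorenz and Trede gave a sufficient distance for jets on a grid. We determine how far guarantees of this kind can be improved, for worst-case configurations in their linearized Fresnel model with an unbounded detector.

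Let droplets of radius $r$ lie in a slab of thickness $L$ and maximal depth $z$, on a grid with lateral step $\Delta\le r$ and optically resolved depth planes. In a limit of short wavelength $\lambda$ and small droplets, with $r/\Delta$ fixed, the critical distance $\rho$ for OMP satisfies
$\rho^3=\frac{4\sqrt2}{\pi}\lambda zL\,(\log(r/\Delta)+O(1))$.
The constant comes from the densest sphere packing, and the lower bound holds even for identical droplets. In the same limit, no method improves the order $(\lambda zL)^{1/3}$ at a fixed noise-to-signal ratio, if the noise is adversarial and measured by its correlation with the atoms. For continuous dictionaries and noiseless data we find a dichotomy. On a line, OMP is exact at distance $4r$ whenever $r^2/(\lambda z)$ is small, and for real amplitudes $4$ cannot be replaced by $9/4$. In a plane, no distance is sufficient, even for identical droplets.
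\end{abstract}

\section{Introduction}

We study the location of opaque droplets of known radius $r$ from one in-line hologram, in the linearized model of~\cite{DLT}. Let $\iota$ be the imaginary unit, $\chi_r$ the characteristic function of the disc of radius $r$, and $H_b(x)=(\iota b)^{-1}\exp(\iota\pi|x|^2/b)$ the Fresnel function on $\R^2$. At wavelength $\lambda$, a droplet at $p=(x_p,s_p)$, with lateral position $x_p\in\R^2$ and depth $s_p>0$, produces the atom
\[
 \widetilde d_p=\Big(\frac{2}{\pi r^2}\Big)^{1/2}\chi_r(\cdot-x_p)*\re H_{\lambda s_p},
 \qquad d_p=\widetilde d_p/\norm{\widetilde d_p}_{L^2(\R^2)} .
\]
The dictionary is $\{d_q\}_{q\in\Gamma}$, where $\Gamma$ is a set of admissible positions. A \emph{cloud} is a finite set $I\subset\Gamma$ together with real amplitudes $\alpha_p\ne0$. It is \emph{$\rho$-separated} if its points have mutual Euclidean distances at least $\rho$. Its data and their noise-to-signal ratio are
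\begin{equation}\label{eq:data}
 v=\sum_{p\in I}\alpha_pd_p+\eta,\qquad
 \nu=\frac{\sup_{q\in\Gamma}|\ip{\eta}{d_q}|}{\min_{p\in I}|\alpha_p|}.
\end{equation}

\begin{algo}[Orthogonal Matching Pursuit]
Start with the residual $v^0=v$. In step $k$, select $q_k\in\Gamma$ maximizing $|\ip{v^{k-1}}{d_q}|$, and let $v^k$ be the component of $v$ orthogonal to $d_{q_1},\dots,d_{q_k}$.
\end{algo}

We say that OMP \emph{recovers} the cloud if its first $|I|$ selections are the points of $I$, however ties are broken. The resolution power of OMP is the least $\rho$ for which it recovers all $\rho$-separated clouds, with no bound on $|I|$.

In~\cite{DLT}, Denis, Lorenz and Trede extend Tropp's recovery condition~\cite{Tropp} to noisy data. They deduce a sufficient distance for \emph{jets}, i.e.\ droplets on a line parallel to the detector, and present this as a step towards the resolution power of droplet holography. They observe that their conditions are restrictive, and propose to exploit positive or equal amplitudes. They also express doubt that exact recovery is possible without a grid.

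In~\cite{LST}, the analysis is carried over to $\ell^1$-penalized Tikhonov regularization. Guarantees for volume holography are given in~\cite{RSR}, and in~\cite{BK} resolution estimates for paraxial array imaging are derived from the cumulative coherence. These guarantees are sufficient conditions. For continuous dictionaries, Elvira et al.~\cite{EGSH} discovered that OMP can be exact if the correlation of the atoms has a cusp. Their completely monotone kernels do not include the oscillating correlations of holography. For Fourier data, a lower bound for OMP that rests on unequal amplitudes is given in~\cite{HHWZ}.

Our main tool is a construction. We arrange identical droplets, at nearly maximal packing density, so that their interference has a prescribed shape near one point and is uniformly small on the rest of the dictionary. The underlying idea, that small apertures on suitable Fresnel zones form a focus, is that of the zone plate and the photon sieve~\cite{Kipp}. Here both the direct image and the twin image have to be focused, without losing density or creating other foci.

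In section~\ref{sec:erc} we recall the recovery conditions, and section~\ref{sec:cor} contains the construction. In section~\ref{sec:cloud} we work in the limit of definition~\ref{def:limit}. We determine the resolution power of OMP within a factor $2^{1/3}$ for every fixed ratio $\Delta/r$, with a sharp constant as this ratio tends to zero, and we prove a lower bound for all methods under adversarial noise. Section~\ref{sec:cont} treats continuous dictionaries.

\section{Exact Recovery Conditions}\label{sec:erc}

For a finite set $I\subset\Gamma$ put
\[
 G=(\ip{d_p}{d_{p'}})_{p,p'\in I},\qquad g_q=(\ip{d_p}{d_q})_{p\in I},\qquad t=\norm{G-\Id}_{\ell^1\to\ell^1}.
\]

\begin{theorem}[Tropp~\cite{Tropp}; see~\cite{EGSH} for continuous dictionaries]\label{thm:tropp}
Let $G$ be invertible and $\eta=0$. If $\norm{G^{-1}g_q}_1<1$ for all $q\notin I$, then OMP recovers every cloud with support $I$. If $\norm{G^{-1}g_q}_1>1$ for some $q$, then for some cloud with support $I$ the first selection lies outside $I$.
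\end{theorem}

For the second statement one takes $\alpha=G^{-1}\operatorname{sign}(G^{-1}g_q)$ and slightly perturbs any vanishing entries.

\begin{theorem}[{Denis, Lorenz and Trede~\cite[theorem 3.1]{DLT}}]\label{thm:dlt}
If $t<1$ and $\sup_{q\notin I}\norm{G^{-1}g_q}_1<1-2\nu/(1-t)$, then OMP recovers the cloud.
\end{theorem}

The applications in~\cite{DLT} use the more restrictive \emph{Neumann condition}
\begin{equation}\label{eq:neumann}
 t+\sup_{q\notin I}\norm{g_q}_1<1-2\nu .
\end{equation}
It loses much when $q$ is close to a droplet $p$. In that case we use the identity
\begin{equation}\label{eq:split}
 G^{-1}g_q=c\,e_p+G^{-1}(g_q-c\,g_p),\qquad c\in\R,
\end{equation}
where $e_p$ is the unit vector belonging to $p$.

\section{Correlations and Focusing in a Volume}\label{sec:cor}

We write $\Fourier f(\xi)=\int f(x)e^{-2\pi\iota x\cdot\xi}\rd x$ and
\[
 C=\tfrac1\pi\,\chi_1*\chi_1,\qquad P(\xi)=\Fourier C(\xi)=\frac{J_1(2\pi|\xi|)^2}{\pi|\xi|^2}.
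\]
Both functions are radial, and we also use them with scalar arguments. The function $P$ is a probability density on $\R^2$. The function $C$ vanishes for $|h|\ge2$, and
\begin{equation}\label{eq:cusp}
 1-C(h)=\frac2\pi\int_0^{|h|}\sqrt{1-u^2/4}\rd u\qquad(|h|\le2).
\end{equation}
Let $k_0=C$ and $k_b=C*\re H_b$ for $b>0$, so that $\Fourier k_b=P\cos(\pi b|\cdot|^2)$. With $R=\lambda/r^2$, Plancherel's theorem gives
\begin{equation}\label{eq:cor}
 \ip{\widetilde d_p}{\widetilde d_q}=k_{R|s_p-s_q|}\Big(\frac{x_p-x_q}{r}\Big)+k_{R(s_p+s_q)}\Big(\frac{x_p-x_q}{r}\Big).
\end{equation}
The two terms are the direct image and the twin image. Expanding the square in $H_b$ yields
\begin{equation}\label{eq:kb}
 k_b(h)=b^{-1}\im\big[e^{\iota\pi|h|^2/b}P_b(h/b)\big],\qquad P_b=\Fourier\big(Ce^{\iota\pi|\cdot|^2/b}\big).
\end{equation}
The next lemma replaces the far-field approximation. The letter $A$ denotes constants that may change from line to line.

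\begin{lemma}\label{lem:kernel}
Let $b_0>0$. For $b\ge b_0$, the functions $P$, $|\nabla P|$, $|P_b|$, $|\nabla P_b|$ and $b|P_b-P|$ are bounded by $A(1+|\xi|)^{-3}$, where $A$ depends only on $b_0$.
\end{lemma}

\begin{proof}
The bound for $P$ follows from $J_1(u)=O(u^{-1/2})$. Let $\vartheta\in C_c^\infty$ equal $1$ on the support of $C$. Then $P=P*\Fourier\vartheta$ and $P_b=P*\Fourier(\vartheta e^{\iota\pi|\cdot|^2/b})$. The functions $b\vartheta(e^{\iota\pi|\cdot|^2/b}-1)$, $b\ge b_0$, form a bounded subset of the Schwartz space, which gives the other bounds.
\end{proof}

\begin{definition}[Short-wave limit]\label{def:limit}
Fix $0<L<z$, $\delta>0$ and $\tau>0$. Consider a sequence of parameters $(\lambda,r,\rho,\Delta_z)$ with
\[
 \tau=\frac{2\sqrt2\,\lambda zL}{\rho^3},\qquad \rho\to0,\qquad
 \frac{R\rho}{\log(1/\rho)}\to\infty,\qquad R\Delta_z\to\infty,\qquad\frac{\Delta_z}{\rho}\to0 .
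\]
The positions are $\Gamma=\Delta\Z^2\times\big((z+\Delta_z\Z)\cap[z-L,z]\big)$ with $\Delta=\delta r$. The word \emph{eventually} and the symbol $o(1)$ refer to this sequence.
\end{definition}

Thus the depth of focus $r^2/\lambda$ is small compared with the depth step, and the depth step is small compared with $\rho$. An example is $\lambda\to0$, $r=\lambda^{3/4}$, $\Delta_z=\lambda^{2/5}$. We work in this limit up to the end of section~\ref{sec:cloud}, and constants may depend on $z,L,\delta,\tau$. Note that $r=o(\rho^2)$.

We use the rescaled lateral coordinate $y=rx/\lambda=x/(rR)$. In the coordinates $(y,s)$ the lateral grid step is $\delta/R$. A physical cube of side $\rho$ has diameter $o(1)$ and volume $\rho^3/(\lambda R)$. Hence $\sqrt2/\rho^3$ points per physical volume correspond to
\begin{equation}\label{eq:density}
 \frac{\tau R}{2zL}\quad\text{points per unit of $(y,s)$-volume.}
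\end{equation}

Let $0<\gamma<\min\{1,z-L,L/2\}$. Choose a continuous function $\zeta:[0,\infty)\to[0,1]$ that is $0$ on $[0,\gamma/2]$ and $1$ on $[\gamma,\infty)$. Put $c(p,q)=C((x_p-x_q)/r)$ if $s_p=s_q$ and $c(p,q)=0$ otherwise. With $\sigma_\pm=|s_q\pm s_p|$ put
\[
 K(p,q)=\sum_\pm\frac{\zeta(\sigma_\pm)}{\sigma_\pm}\,P\Big(\frac{y_p-y_q}{\sigma_\pm}\Big)\sin\frac{\pi R|y_p-y_q|^2}{\sigma_\pm},
\]
omitting terms with $\zeta(\sigma_\pm)=0$. Constants that depend on $\gamma$ are written $A_\gamma$. We have $|K(p,q)|\le A_\gamma(1+|y_p-y_q|)^{-3}$. By~\eqref{eq:cor}, \eqref{eq:kb} and lemma~\ref{lem:kernel}, uniformly on $\Gamma$,
\begin{equation}\label{eq:single}
 \norm{\widetilde d_p}=1+O(1/R),\qquad \ip{d_p}{d_q}=c(p,q)+o(1).
\end{equation}

\begin{lemma}\label{lem:sums}
Let $Q$ be continuous with $0\le Q(\xi)\le A(1+|\xi|)^{-3}$. Uniformly in $q\in\Gamma$ and in $\rho$-separated sets $I\subset\Gamma$,
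\begin{gather}
 \frac1R\sum_{p\in I}\sum_\pm\frac{\zeta(\sigma_\pm)}{\sigma_\pm}\,Q\Big(\frac{y_p-y_q}{\sigma_\pm}\Big)\le\tau\int Q+o(1),\label{eq:riemann}\\
 \sum_{p\in I}\Big|\ip{d_p}{d_q}-c(p,q)-\frac{K(p,q)}R\Big|\le A\gamma^2+o(1).\label{eq:error}
\end{gather}
\end{lemma}

\begin{proof}
By Hales' theorem~\cite{Hales}, a $1$-separated subset of $\R^3$ has upper density at most $\sqrt2$, the density of the face-centred cubic lattice. So a cube of side $B\rho$ contains at most $\sqrt2(B+1)^3$ points of $I$, as one sees by repeating its contents with period $(B+1)\rho$.

As functions of $(y_p-y_q,s_p)$, the summands in~\eqref{eq:riemann} are equicontinuous and bounded by $A_\gamma(1+|y_p-y_q|)^{-3}$. Cover the slab with cubes of side $B\rho$ and use~\eqref{eq:density}. The left side of~\eqref{eq:riemann} is then bounded by an upper Riemann sum, which equals
\[
 \Big(1+\frac1B\Big)^3\frac{\tau}{2zL}\int_{z-L}^z(|s-s_q|+s+s_q)\rd s\int Q+o(1).
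\]
Since $|s-s_q|+s+s_q\le2z$ and $B$ is arbitrary, \eqref{eq:riemann} follows.

For~\eqref{eq:error} we first use the atoms $\widetilde d_p$. If $s_p=s_q$, the direct image is $c(p,q)$. Multiply the other terms of~\eqref{eq:cor} by $\zeta(\sigma_\pm)$. By lemma~\ref{lem:kernel} and~\eqref{eq:riemann}, the result differs from $K(p,q)/R$ by errors whose sum over $I$ is at most $A_\gamma/R$. It remains to bound the direct images with $0<\sigma_-<\gamma$.

Consider the layer $j\rho\le\sigma_-<(j+1)\rho$, $j\ge0$, and put $\ell=rR(j+1)\rho$. There the direct image is bounded by $AF_j(x_p-x_q)$, where
\[
 F_j(x)=\min\Big\{\frac1{R\max\{\Delta_z,j\rho\}},\ \frac r{|x|},\ \frac{r\ell^2}{|x|^3}\Big\},
 \qquad\int F_j\le4\pi r\ell=4\pi\lambda(j+1)\rho .
\]
The layer has a bounded number of points over any square of side $\rho$, and $F_j$ is radially decreasing. So the layer contributes at most $A(F_j(0)+\rho^{-2}\int F_j)$. The sum over $j\le\gamma/\rho$ is at most
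\[
 A\Big(\frac1{R\Delta_z}+\frac{\log(1/\rho)}{R\rho}+\frac{\lambda(\gamma+2\rho)^2}{\rho^3}\Big)\le A\gamma^2+o(1).
\]
In particular $\sum_p|\ip{\widetilde d_p}{\widetilde d_q}|$ is bounded, so normalizing the atoms costs only $O(1/R)$.
\end{proof}

We need a simple equidistribution statement. For a rectangular grid, $[p]$ denotes the grid point nearest to $p$.

\begin{lemma}\label{lem:weyl}
Let $U\subset\R^d$ be open. Consider a sequence of rectangular grids with mesh tending to zero, each with a grid step $e\in\R^d$ and a real function $\Psi$ on the grid. Suppose that $\Psi([p]+e)-\Psi([p])\to\omega(p)\notin2\pi\Z$ for almost all $p\in U$. Then $\int_Ug(p)e^{\iota\Psi([p])}\rd p\to0$ for every $g\in L^1(U)$.
\end{lemma}

\begin{proof}
For $g\in C_c(U)$, translation by $e$ gives $\int g\,(e^{\iota\Psi([p]+e)}-e^{\iota\Psi([p])})\to0$. By dominated convergence the claim holds for $g(e^{\iota\omega}-1)$. These functions are dense in $L^1(U)$.
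\end{proof}

The following theorem shows that the estimate~\eqref{eq:riemann} is attained, with any prescribed phase and without additional foci. Put $p_0=(0,z)\in\Gamma$.

\begin{theorem}[Focusing by identical droplets]\label{thm:focus}
Let $\varphi:\R^2\to\mathbb C$ be measurable with $|\varphi|=1$ almost everywhere, and let
\[
 S(h)=\re\int P(\xi)\varphi(\xi)e^{-2\pi\iota\xi\cdot h}\rd\xi .
\]
Put $S_q=S(x_q/r)$ if $s_q=z$ and $S_q=0$ otherwise. Let $\varepsilon>0$. In the short-wave limit there is eventually a finite set $X\subset\Gamma$, with no point at depth $z$, such that $X\cup\{p_0\}$ is $\rho$-separated and
\begin{equation}\label{eq:focus}
 \Big|\sum_{p\in X}\ip{d_p}{d_q}-\sum_{p\in X}c(p,q)-\tau S_q\Big|\le\varepsilon\qquad\text{for all }q\in\Gamma .
\end{equation}
\end{theorem}

\begin{proof}
Fix a small $\gamma$. Choose a continuous real function $\theta$ and a number $Y$ with
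\[
 \int P\,|\varphi-e^{\iota\theta}|\le\gamma,\qquad\int_{|\xi|>Y/(2z)}P\le\gamma .
\]
Choose an even, strictly positive trigonometric polynomial $F(u)=\sum f_je^{\iota ju}$ with $f_0=1$ and $1-\gamma\le f_1\le1$, for instance a convex combination of $1$ and a Fej\'er kernel. In the coordinates $p=(y,s)$ put
\begin{gather*}
 \Omega=\{|y|<Y\}\times(z-L+\gamma,z-\gamma),\qquad\psi_\pm(p)=\frac{\pi R|y|^2}{z\pm s},\\
 W(p)=\prod_\pm F\Big(\psi_\pm(p)-\theta\Big(\frac y{z\pm s}\Big)-\frac\pi2\Big).
\end{gather*}
We shall draw a random separated set whose intensity is nearly proportional to $W$.

\emph{Step 1: the field of the density $W$.} We claim that
\begin{equation}\label{eq:mean}
 \sup_{q\in\Gamma}\Big|\frac1{2zL}\int_\Omega W([p])K([p],q)\rd p-S_q\Big|\le A\gamma+o(1).
\end{equation}
It suffices to take an arbitrary sequence of points $q$ and to prove the bound along a subsequence. If $|y_q|\to\infty$, both terms tend to zero. So assume that $(y_q,s_q)\to(y^*,s^*)$.

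Expand $W$ and write each sine in $K$ as an imaginary part. The integral becomes the imaginary part of a finite sum of integrals. These have uniformly convergent amplitudes and the phases
\[
 \Psi=j_-\psi_-+j_+\psi_++\frac{\pi R|y-y_q|^2}{|s_q\pm s|},\qquad j_-,j_+\in\Z .
\]
For $s\ne s^*$, the increment of $\Psi$ under a grid step in the lateral direction $i\in\{1,2\}$ tends to
\[
 \omega_i(y,s)=2\pi\delta\Big(\frac{j_-y_i}{z-s}+\frac{j_+y_i}{z+s}+\frac{y_i-y_i^*}{|s^*\pm s|}\Big).
\]
This function is real analytic on each component of $\Omega\setminus\{s=s^*\}$. If it is non-constant there for some $i$, its level sets are null, and the component contributes $o(1)$ by lemma~\ref{lem:weyl}.

Suppose that $\omega_1$ and $\omega_2$ are both constant on a component. Then the coefficient of $y_i$ vanishes as a rational function of $s$. Comparing poles gives $s^*=z$, and $(j_-,j_+)=(-1,0)$ for the direct image or $(0,-1)$ for the twin image. The remaining term $-y_i^*/(z\pm s)$ is constant only if $y_i^*=0$. Hence, if $(y^*,s^*)\ne(0,z)$, the integral in~\eqref{eq:mean} tends to zero. So does $S_q$, by the Riemann--Lebesgue lemma.

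Now let $(y^*,s^*)=(0,z)$. Only the two exceptional terms remain. Write $\sigma=z\pm s$, $\sigma'=s_q\pm s$, $\xi=y/\sigma$ and $h=Ry_q=x_q/r$. Their phases are
\[
 \Psi=\frac{\sigma}{\sigma'}\big(\pi R(z-s_q)|\xi|^2-2\pi\xi\cdot h\big)+\frac{\pi|h|^2}{R\sigma'} .
\]
The $y$-gradient of $\Psi$ is $o(R)$, so we may omit the rounding of $y$. We keep $s$ rounded. Up to $o(1)$, the integral in~\eqref{eq:mean} is then
\begin{equation}\label{eq:two}
 f_1\sum_\pm\int_{z-L+\gamma}^{z-\gamma}\sigma\,\re\int_{|\xi|<Y/\sigma}P(\xi)e^{\iota\theta(\xi)}e^{\iota\Psi}\rd\xi\rd s .
\end{equation}
For $g\in L^1(\R^2)$ we have $\int g(\xi)e^{\iota(a|\xi|^2+w\cdot\xi)}\rd\xi\to0$ as $|a|+|w|\to\infty$. Indeed, for $g=e^{-|\cdot-\xi_0|^2}$ the modulus of the integral is $\pi(1+a^2)^{-1/2}\exp(-|w+2a\xi_0|^2/(4+4a^2))$, and these Gaussians span a dense subspace.

If $s_q\ne z$ along a subsequence, then $R(z-s_q)\ge R\Delta_z\to\infty$. In this case, and also if $|h|\to\infty$, both~\eqref{eq:two} and $S_q$ tend to zero. Otherwise we may assume that $s_q=z$ and that $h\in\delta\Z^2$ is constant. Then $\Psi\to-2\pi\xi\cdot h$. The two values of $\sigma$ add up to $2z$, so~\eqref{eq:two} equals $2zL\,S(h)+O(\gamma)+o(1)$. This proves~\eqref{eq:mean}.

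\emph{Step 2: local averages of $W$.} Let $e$ be the grid step in the first lateral direction, and put $\overline W(p)=M^{-1}\sum_{m=1}^MW([p]+me)$. For fixed $M$, uniformly on $\Omega$,
\[
 |\overline W(p)-1|\le\sum_{(j_-,j_+)\ne(0,0)}|f_{j_-}f_{j_+}|\,\Big|\frac1M\sum_{m=1}^M\exp\Big(2\pi\iota m\delta y_1\Big(\frac{j_-}{z-s}+\frac{j_+}{z+s}\Big)\Big)\Big|+o(1).
\]
As $M\to\infty$, the sum tends to zero boundedly and almost everywhere. We can therefore fix $M$ such that eventually $\sup|K|\int_\Omega|\overline W-1|\le\gamma$.

\emph{Step 3: the random cloud.} Tile physical space with cubes of side $B\rho$, and shrink each cube concentrically to side $(B-2)\rho$. Let $\Omega'$ be the part of $\Omega$ that lies in the shrunken cubes. Since $|\Omega\setminus\Omega'|\le(6/B+o(1))|\Omega|$, we can fix $B$ such that eventually $\sup|K|\,|\Omega\setminus\Omega'|\le\gamma$.

Independently for each cube, take a uniformly distributed translate of a face-centred cubic lattice with minimal distance $(1+\gamma)\rho$. Keep those of its points that lie in the cube and in $\Omega'$. Move each such point $p$, independently, to $[p]+me$, $1\le m\le M$, with probability $W([p]+me)/(M\overline W(p))$. Call the resulting set $X$. The physical displacements are $O(Mr+\Delta_z)=o(\rho)$. So eventually $X\subset\Gamma$ avoids the depth $z$, and $X\cup\{p_0\}$ is $\rho$-separated.

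Let $Z_q=R^{-1}\sum_{p\in X}K(p,q)$. By~\eqref{eq:density},
\[
 \mathbb E Z_q=\frac{\tau}{2zL(1+\gamma)^3}\int_{\Omega'}\frac1M\sum_{m=1}^M\frac{W([p]+me)}{\overline W(p)}K([p]+me,q)\rd p .
\]
Replacing $\Omega'$ by $\Omega$ changes the integral by at most $\gamma$. Dropping the denominator $\overline W$ then changes it by at most $\sup|K|\int_\Omega|1-\overline W|\le\gamma$. Finally, the shifts $me$ can be removed by translating $\Omega$, at a cost of $o(1)$. Hence~\eqref{eq:mean} gives $|\mathbb EZ_q-\tau S_q|\le A\gamma+o(1)$, uniformly in $q$.

\emph{Step 4: concentration.} In this step constants may depend on all parameters fixed so far. The variable $Z_q$ is a sum of $O(R)$ independent contributions of size $O(1/R)$, one for each cube. Hoeffding's inequality~\cite{Hoeffding} gives $\mathbb P(|Z_q-\mathbb EZ_q|>\gamma)\le2e^{-aR}$, with $a>0$ independent of $q$. Since $|X|=O(R)$ and $K$ decays, there is a fixed $Y'$ such that $|Z_q|\le\gamma/2$ for all realizations if $|y_q|>Y'$. Only $O(R^2/\Delta_z)=O(R^3)$ grid points have $|y_q|\le Y'$. So eventually some realization satisfies $|Z_q-\mathbb EZ_q|\le\gamma$ for all $q\in\Gamma$.

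By~\eqref{eq:error}, the left side of~\eqref{eq:focus} is then at most $A\gamma+o(1)$, with $A$ independent of $\gamma$. It remains to choose $\gamma$ small.
\end{proof}

\section{Resolution Bounds for Droplet Clouds}\label{sec:cloud}

\subsection*{Analysis}

The grid enters the result through one number,
\[
 \Phi=\max_{h\in\delta\Z^2\setminus\{0\}}\frac{V(h)}{1-C(h)},\qquad V(h)=\int P(\xi)\,|e^{-2\pi\iota\xi\cdot h}-C(h)|\rd\xi .
\]
The quotient equals $1$ for $|h|\ge2$ and exceeds $1$ for $0<|h|<2$. Thus $\Phi=1$ if $\delta\ge2$, and $\Phi>1$ otherwise. Put $V_0(h)=\int P(\xi)|\sin(2\pi\xi\cdot h)|\rd\xi$. Since $|\cos u-C|\le(1-\cos u)+(1-C)$ and $\int P\cos(2\pi\xi\cdot h)\rd\xi=C(h)$,
\begin{equation}\label{eq:V0}
 V_0(h)\le V(h)\le V_0(h)+2(1-C(h)).
\end{equation}

\begin{theorem}[Resolution power of OMP]\label{thm:main}
In the short-wave limit, with $\tau=2\sqrt2\lambda zL/\rho^3$, the following statements hold eventually.
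\begin{enumerate}
\item[(a)] Let $\tau(\Phi+1)<1$, and fix $\nu_0\ge0$ with $2\nu_0<(1-C(\delta))(1-\tau(\Phi+1))$. Then OMP recovers every $\rho$-separated cloud from all data with $\nu\le\nu_0$.
\item[(b)] If $\tau\Phi>1$, there is a $\rho$-separated cloud with positive amplitudes for which the first selection from noiseless data is wrong.
\item[(c)] If $\tau\max\{1,\Phi-2\}>1$, there is such a cloud with all amplitudes equal to $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Lemma~\ref{lem:sums} with $Q=P$ and arbitrary $\gamma$ gives
\begin{equation}\label{eq:row}
 \sum_{p\in I}|\ip{d_p}{d_q}-c(p,q)|\le\tau+o(1)
\end{equation}
uniformly. In particular $t\le\tau+o(1)$ and $\norm{G^{-1}}_{\ell^1\to\ell^1}\le(1-\tau)^{-1}+o(1)$. Let $q\notin I$. If $c(p,q)=0$ for all $p\in I$, then $\norm{G^{-1}g_q}_1\le\tau/(1-\tau)+o(1)$.

Otherwise there is exactly one $p'\in I$ with $s_{p'}=s_q$ and $h=(x_q-x_{p'})/r$ of modulus less than $2$. For all $p\in I$ we have $c(p,q)=C(h)c(p,p')$. The numbers $\sigma_\pm$ are the same for $(p,q)$ and $(p,p')$. With $\xi_\pm=(y_p-y_{p'})/\sigma_\pm$, the phases in $K(p,q)$ and $K(p,p')$ differ by $-2\pi\xi_\pm\cdot h+\pi|h|^2/(R\sigma_\pm)$. Lemma~\ref{lem:kernel} therefore gives
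\[
 |K(p,q)-C(h)K(p,p')|\le\sum_\pm\frac{\zeta(\sigma_\pm)}{\sigma_\pm}\Big(P(\xi_\pm)|e^{-2\pi\iota\xi_\pm\cdot h}-C(h)|+\frac{A_\gamma}{R(1+|\xi_\pm|)^3}\Big).
\]
Only finitely many $h$ occur, so lemma~\ref{lem:sums} yields $\norm{g_q-C(h)g_{p'}}_1\le\tau V(h)+o(1)$ uniformly. By~\eqref{eq:split}, $\norm{G^{-1}g_q}_1\le C(h)+\tau\Phi(1-C(h))/(1-\tau)+o(1)$. Since $\Phi\ge1$ and $C(h)\le C(\delta)$, in both cases
\[
 \norm{G^{-1}g_q}_1\le1-\frac{(1-C(\delta))(1-\tau(\Phi+1))}{1-\tau}+o(1),
\]
and theorem~\ref{thm:dlt} applies.

For (b) and (c), take $X$ from theorem~\ref{thm:focus}, and put $I=X\cup\{p_0\}$ and
\begin{equation}\label{eq:bad}
 v=(1-\tau S(0))\,d_{p_0}+\sum_{p\in X}d_p .
\end{equation}
Let $q=(rh,z)$ with $h\in\delta\Z^2\setminus\{0\}$. By~\eqref{eq:focus} and~\eqref{eq:single}, eventually
\begin{equation}\label{eq:badcor}
 \ip v{d_p}=1+O(\varepsilon)\quad(p\in I),\qquad
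 \ip v{d_q}=C(h)+\tau\big(S(h)-C(h)S(0)\big)+O(\varepsilon).
\end{equation}
So for small $\varepsilon$ the first selection is wrong as soon as
\begin{equation}\label{eq:wrong}
 \tau\big(S(h)-C(h)S(0)\big)>1-C(h).
\end{equation}

(c) If $\tau>1$, take $|h|\ge2$ and $\varphi=e^{2\pi\iota\xi\cdot h}$. Then $S(h)=1$ and $S(0)=C(h)=0$. If $\tau(\Phi-2)>1$, let $h$ attain $\Phi$ and take $\varphi=\iota\operatorname{sign}\sin(2\pi\xi\cdot h)$. Then $S(0)=0$, and $S(h)=V_0(h)\ge(\Phi-2)(1-C(h))$ by~\eqref{eq:V0}. In both cases~\eqref{eq:wrong} holds and all amplitudes equal $1$.

(b) The case $\Phi=1$ is contained in (c). If $\Phi>1$, we may enlarge $\rho$ by a constant factor and assume $1/\Phi<\tau<1$. Then the amplitudes in~\eqref{eq:bad} are positive. Let $h$ attain $\Phi$, and choose $\varphi$ such that $\varphi(\xi)(e^{-2\pi\iota\xi\cdot h}-C(h))>0$. This gives $S(h)-C(h)S(0)=V(h)$, hence~\eqref{eq:wrong}.
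\end{proof}

The bounds for $\rho$ in (a) and (b) differ by the factor $(1+1/\Phi)^{1/3}\le2^{1/3}$. On fine grids this factor tends to $1$.

\begin{proposition}\label{prop:phi}
For $0<\delta\le1$ we have $\Phi=\frac2\pi\log(1/\delta)+O(1)$, with an absolute constant.
\end{proposition}

\begin{proof}
Let $0<|h|\le1$. In polar coordinates,
\[
 V_0(h)=\frac1\pi\int_0^\infty\frac{J_1(u)^2}u\int_0^{2\pi}\big|\sin(u|h|\cos\beta)\big|\rd\beta\rd u .
\]
We use $J_1(u)^2=(1-\sin2u)/(\pi u)+O(u^{-2})$, see~\cite{Watson}. The range $u>1/|h|$ contributes $O(|h|)$. On the remaining range we use $|\sin a|=|a|+O(a^2)$ and obtain
\[
 V_0(h)=\frac{4|h|}\pi\int_0^{1/|h|}J_1(u)^2\rd u+O(|h|)=\frac4{\pi^2}|h|\log\frac1{|h|}+O(|h|).
\]
By~\eqref{eq:cusp} and~\eqref{eq:V0}, $V(h)/(1-C(h))=\frac2\pi\log(1/|h|)+O(1)$. For $|h|\ge1$ the quotient is bounded.
\end{proof}

Thus, for every fixed ratio $\Delta/r\le1$, the transition from recovery to failure in the short-wave limit takes place at
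\begin{equation}\label{eq:law}
 \rho^3=\frac{4\sqrt2}{\pi}\,\lambda zL\,\Big(\log\frac r\Delta+O(1)\Big),
\end{equation}
where the $O(1)$ is bounded by an absolute constant. This holds alike for real, positive and equal amplitudes.

\begin{remark}
The prior knowledge proposed in~\cite{DLT} therefore cannot improve the leading term. The examples defeat every pursuit whose first selection maximizes $\ip v{d_q}$ or its modulus, including the variants with non-negative or prescribed amplitudes. By~\eqref{eq:single} and~\eqref{eq:row}, it does not matter whether the equal amplitudes refer to $d_p$ or to $\widetilde d_p$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:focus} with $\varphi=1$ gives clouds with $t\ge\tau-\varepsilon$, and a grid neighbour $q$ of $p_0$ has $\norm{g_q}_1\ge C(\delta)-o(1)$. So the Neumann condition~\eqref{eq:neumann} can hold for all $\rho$-separated clouds only if $\tau\le1-C(\delta)\le2\delta/\pi$, that is, only if $\rho^3\ge\sqrt2\pi\lambda zL\,r/\Delta$. By~\eqref{eq:law}, the factor $r/\Delta$ can be reduced to its logarithm, and no further.
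\end{remark}

The power $(\lambda zL)^{1/3}$ cannot be improved by changing the algorithm.

\begin{theorem}[Lower bound for all methods]\label{thm:all}
Let $\nu_0>1/(2+2\tau)$. In the short-wave limit there are eventually two $\rho$-separated clouds, with amplitudes in $[1,2]$ and different numbers of droplets, and one function $v$ that has the form~\eqref{eq:data} with $\nu\le\nu_0$ for both. The two noise terms have the same norm.
\end{theorem}

\begin{proof}
Apply theorem~\ref{thm:focus} with $\varphi=1$, so that $S=C$. Put
\[
 v_1=d_{p_0}+\sum_{p\in X}d_p,\qquad v_2=\Big(1+\frac1{1+\tau}\Big)\sum_{p\in X}d_p .
\]
By~\eqref{eq:focus} and~\eqref{eq:single}, uniformly in $q$,
\[
 \ip{v_1-v_2}{d_q}=\frac1{1+\tau}\Big(c(p_0,q)-\sum_{p\in X}c(p,q)\Big)+O(\varepsilon).
\]
At most one term in the bracket is non-zero, and it has modulus at most $1$. Take $v=(v_1+v_2)/2$ and $\varepsilon$ small.
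\end{proof}

Any method that tolerates a fixed ratio $0<\nu_0<1/2$ thus needs $\rho^3\ge4\sqrt2\lambda zL\,\nu_0/(1-2\nu_0)$. For $\delta\ge2$, OMP succeeds if $\rho^3>4\sqrt2\lambda zL/(1-2\nu_0)$, so on such grids it is optimal among all methods up to the factor $\nu_0^{-1/3}$. The noise in theorem~\ref{thm:all} is adversarial. It is small in the sense of~\eqref{eq:data}, which is the sense used in~\cite{DLT,LST}, but we do not claim that it is small in $L^2$.

\subsection*{Numerical Example}

Take $\lambda=0.6328\,\mu$m, $z=200$\,mm and $\Delta=r/2$ as in~\cite{DLT}, and let $L=50$\,mm. Then $2\sqrt2\lambda zL\approx17.9\,\mathrm{mm}^3$. The Cauchy--Schwarz inequality gives $V^2\le1-C^2$, and $C(1/2)\approx0.685$, so $1<\Phi<2.32$. The limiting formulas place the resolution power between about $2.6$\,mm and $3.9$\,mm. These numbers only illustrate the scale, since theorem~\ref{thm:main} gives no error bound at fixed parameters.

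\section{Resolution Bounds for Continuous Dictionaries}\label{sec:cont}

We now leave the short-wave limit. As in~\cite{DLT}, all droplets and atoms have the same depth $z$. We use $r$ as the lateral unit of length and put $b=2\lambda z/r^2$. By~\eqref{eq:cor}, two atoms with offset $x$ have correlation $C(x)+k_b(x)$. All atoms have the same squared norm $1+k_b(0)>0$. Normalization therefore affects neither OMP nor $G^{-1}g_q$, and we omit it.

\subsection*{Droplets in a Plane}

The logarithm in~\eqref{eq:law} suggests that no distance suffices without a grid. This is true already in a plane, and for all values of the parameters.

\begin{theorem}\label{thm:plane}
Let $\Gamma=\R^2\times\{z\}$. For all $\lambda,z,r,\rho>0$ there is a $\rho$-separated cloud with equal amplitudes for which the first selection of OMP from noiseless data is wrong.
\end{theorem}

\begin{proof}
The function $k=k_b$ is smooth and even, and $k(x)=O(|x|^{-3})$. We first show that $\partial_1k\notin L^1(\R^2)$. The function $\partial_1C$ is bounded and compactly supported, and the Fourier transform shows that
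\[
 2H_b*\partial_1k=H_{2b}*\partial_1C+\partial_1C\qquad\text{in }L^2 .
\]
If $\partial_1k$ were integrable, both convolutions would be continuous. But by~\eqref{eq:cusp}, $\partial_1C$ has no continuous representative at the origin.

Next, $k$ is positive at arbitrarily remote points. Indeed, differentiating~\eqref{eq:kb} and using lemma~\ref{lem:kernel} shows that $|\xi||P_b(\xi)|$ cannot be integrable. So $|P_b(\xi_n)|\ge|\xi_n|^{-7/2}$ along a sequence with $|\xi_n|\to\infty$. On a radial segment of length $O(1/|\xi_n|)$ starting at $\xi_n$, the phase $\pi b|\xi|^2$ runs through a full period, while $P_b$ changes only by $O(|\xi_n|^{-4})$. Hence $k(b\xi)>0$ somewhere on this segment.

Enlarge $\rho$ so that $\rho>2$ and $|k|\le(1+k(0))/4$ on $\{|x|\ge\rho\}$. Among the maximizers of $k$ on this set choose one, $a$, of largest modulus. Then $k(a)>\max\{0,k(2a)\}$. Let $\rho'\ge2|a|$. The odd function $\partial_1k(-x)$ has a positive part with infinite integral over $\{|x|\ge\rho'\}$. Averaging over the translates of $\rho'\Z^2$, we find a finite subset $X$ of one translate with
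\[
 X\subset\{|x|\ge\rho'\},\qquad\sum_{x\in X}\partial_1k(-x)>1 .
\]
Place unit amplitudes on $I=\{0,a,-a\}\cup X$. The correlation of the data with the atom at $u$ is $f(u)=\sum_{x\in I}(C+k)(u-x)$. Up to errors $O(\rho'^{-3})$ that are uniform in $X$, the difference $f-1-k(0)$ equals $2k(a)$ at $0$, equals $k(a)+k(2a)$ at $\pm a$, and vanishes on $X$. So for large $\rho'$ we have $f(0)=\max_I|f|$. However, the right derivative of $f$ at $0$ in the first direction is $-2/\pi+\sum_{x\in X}\partial_1k(-x)>0$. Hence $|f|$ attains its maximum outside $I$.
\end{proof}

\subsection*{Droplet Jets}

On a line the derivative of the twin image is integrable, and the cusp~\eqref{eq:cusp} can prevail. The relevant constant is
\[
 \Lambda=\int_\R P(\xi)\sqrt{1+\pi^4\xi^2}\rd\xi=4\int_0^\infty\frac{J_1(u)^2}{u^2}\sqrt{1+\frac{\pi^2u^2}4}\rd u .
\]

\begin{lemma}\label{lem:const}
We have $\int_\R P=16/(3\pi)$ and $3.57<\Lambda<3.84$.
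\end{lemma}

\begin{proof}
We use $\int_0^\infty J_1^2/u^2=4/(3\pi)$ and $\int_0^\infty J_1^2/u=1/2$, see~\cite[\S13.41]{Watson}. These give the first claim and, by Minkowski's inequality, $\Lambda\ge((16/(3\pi))^2+\pi^2)^{1/2}>3.57$.

The function $m(w)=\sqrt{1+w^2}-w$ is decreasing. The weight $4J_1(u)^2/u^2$ is at most $1$ and has mass $16/(3\pi)$. Hence
\[
 \Lambda\le\pi+\int_0^{16/(3\pi)}m(\pi u/2)\rd u=\pi+\frac1\pi\Big(\frac{8\sqrt{73}-64}9+\log\frac{8+\sqrt{73}}3\Big)<3.84.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:jet}
Let $\Gamma$ be a line at depth $z$ parallel to the detector, and let the data be noiseless. There is an absolute constant $b_1$ such that the following holds if $2\lambda z/r^2\ge b_1$.
\begin{enumerate}
\item[(a)] OMP recovers every $4r$-separated jet, for any number of droplets and any real amplitudes. The same is true for every subdictionary that contains the jet.
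\item[(b)] There is a $\frac94r$-separated jet with real amplitudes for which the first selection from the full dictionary is wrong.
\end{enumerate}
\end{theorem}

\begin{proof}
Let the positions $x_j\in\R$ be $\rho$-separated, where $\rho=4$ or $\rho=9/4$, and put $\xi_j=x_j/b$. Here $o(1)$ refers to $b\to\infty$ and is uniform in the jet. For continuous $f$ with $0\le f(\xi)\le A(1+|\xi|)^{-2}$, comparison with the integral gives
\begin{equation}\label{eq:line}
 b^{-1}\sum_jf(\xi_j)\le\rho^{-1}\int_\R f+o(1).
\end{equation}
We have $G=\Id+T$ with $T_{ij}=k_b(x_i-x_j)$, diagonal included. By~\eqref{eq:line} and lemmas~\ref{lem:kernel} and~\ref{lem:const},
\begin{equation}\label{eq:T1}
 \norm T_{\ell^1\to\ell^1}\le\sup_{x\in\R}\sum_j|k_b(x_j-x)|\le\frac{16}{3\pi\rho}+o(1)<1 .
\end{equation}

We first show that $G^{-1}$ is almost the identity on spread-out vectors. The functions $\pi^{-1/2}\chi_1(\cdot-(x_j,0))$ are orthonormal and supported in a strip of width $2$. With respect to them, $T$ is the real part of the matrix of convolution with $H_b$. This convolution is the tensor product of two unitary operators on $L^2(\R)$ whose kernels have modulus $b^{-1/2}$. The factor across the strip, compressed to $[-1,1]$, has Hilbert--Schmidt norm $2b^{-1/2}$. Hence $\norm T_{\ell^2\to\ell^2}\le2b^{-1/2}$.

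Let $E_j=b^{-1}(1+|\xi_j|)^{-2}$ and $|w_j|\le E_j$. Then $\norm w_2\le Ab^{-1/2}$, so $\norm{Tw}_2\le A/b$. Also $|(Tw)_i|\le AE_i$, as one sees by separating the terms with $|x_j|\ge|x_i|/2$ from the others. For $Y\ge1$, apply the Cauchy--Schwarz inequality to the indices with $|\xi_i|\le Y$ and the pointwise bound to the rest. This gives $\norm{Tw}_1\le A(Y/b)^{1/2}+A/Y$. With $Y=b^{1/3}$ and~\eqref{eq:T1} we obtain
\begin{equation}\label{eq:inverse}
 \norm{G^{-1}w-w}_1=\norm{G^{-1}Tw}_1\le Ab^{-1/3}\qquad\text{if }|w_j|\le E_j\text{ for all }j .
\end{equation}

Now suppose that an atom outside the jet overlaps exactly one droplet. After a translation the droplet is $x_0=0$ and the atom is at $h$, with $0<|h|<2$. The vector $w=g_h-C(h)g_0$ has the entries $k_b(x_j-h)-C(h)k_b(x_j)$. By lemma~\ref{lem:kernel},
\[
 e^{\iota\pi h^2/b}P_b(\xi-h/b)=P_b(\xi)+O\big(|h|b^{-1}(1+|\xi|)^{-3}\big).
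\]
Moreover, $|e^{-2\pi\iota\xi h}-C(h)|\le A|h|(1+|\xi|)$. So~\eqref{eq:kb} gives
\begin{equation}\label{eq:w}
 w_j=b^{-1}P(\xi_j)\im\big[e^{\iota\pi x_j^2/b}(e^{-2\pi\iota\xi_jh}-C(h))\big]+O(|h|E_j/b).
\end{equation}
In particular $|w_j|\le A|h|E_j$. From~\eqref{eq:split}, \eqref{eq:inverse} and $|w_0|\le A|h|/b$ we conclude that
\begin{equation}\label{eq:ercjet}
 \norm{G^{-1}g_h}_1=C(h)+\norm w_1+O(|h|b^{-1/3}).
\end{equation}

(a) Let $\rho=4$, so that no atom overlaps two droplets. The bound in~\eqref{eq:T1} is $4/(3\pi)+o(1)<1/2$. Hence $\norm{G^{-1}g_q}_1<1$ for every atom that overlaps no droplet.

For the other atoms, convexity of $C$ on $[0,2]$ gives $C(h)\le1-|h|/2\le1-h^2/4$. By~\eqref{eq:cusp}, it follows that $1-C(h)\ge\frac2\pi|h|\sqrt{C(h)}$. Therefore
\[
 |e^{-2\pi\iota\xi h}-C(h)|^2=(1-C(h))^2+4C(h)\sin^2(\pi\xi h)\le(1-C(h))^2(1+\pi^4\xi^2).
\]
Since $|h|\le2(1-C(h))$, we infer from~\eqref{eq:line}, \eqref{eq:w} and~\eqref{eq:ercjet} that, uniformly in $h$,
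\[
 \norm{G^{-1}g_h}_1\le C(h)+(1-C(h))(\Lambda/4+o(1))<1 .
\]
Theorem~\ref{thm:tropp} applies.

(b) Let $\rho=9/4$ and $x_j=j\rho$ for $|j|\le b^2$. Fix $0<h<1/4$, so that the atom at $h$ overlaps only $x_0$. The increments of the phase $\pi x_j^2/b$ are $2\pi\rho\xi_j+o(1)$. So lemma~\ref{lem:weyl} applies on the grid $(\rho/b)\Z$ to every non-zero multiple of this phase. The function $|\sin|$ has mean $2/\pi$ and a uniformly convergent Fourier series. Hence~\eqref{eq:w} gives
\[
 \lim_{b\to\infty}\frac{\norm w_1}{1-C(h)}=\frac2{\pi\rho}\int_\R P(\xi)\,\frac{|e^{-2\pi\iota\xi h}-C(h)|}{1-C(h)}\rd\xi .
\]
As $h\to0$, the right side tends to $8\Lambda/(9\pi)>1$ by dominated convergence and lemma~\ref{lem:const}. Fix $h$ so small that it exceeds $1$. Then~\eqref{eq:ercjet} exceeds $1$ for all large $b$, and theorem~\ref{thm:tropp} completes the proof.
\end{proof}

\begin{remark}
For $|I|\ge10$ and $\lambda z\ge8\pi r^2$, the condition of~\cite[proposition 5.5]{DLT} forces $\rho>\frac15(2\lambda z/\pi)^{1/2}$. Otherwise the first five terms of its first sum are each at least $b_L^2/2>0.22$, where $b_L$ is Landau's constant. For small droplets and noiseless data, theorem~\ref{thm:jet} thus replaces the scale $\sqrt{\lambda z}$ by $r$ and removes the grid. For real amplitudes, its constant is optimal within the factor $16/9$.
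\end{remark}

\section{Conclusion and Future Prospects}

In the short-wave limit, the worst-case resolution power of OMP in a volume is given by~\eqref{eq:law}. Positive or equal amplitudes do not change its leading term, and at a fixed noise-to-signal ratio no method improves the order $(\lambda zL)^{1/3}$. Without a grid, OMP recovers jets of small droplets exactly from noiseless data, whereas in a plane it can fail at every distance.

Two gaps remain. For a fixed grid we have located the critical value of $1/\tau$ only within $[\Phi,\Phi+1]$. An analogue of~\eqref{eq:inverse} for volumes would show that it equals $\Phi$. For jets, the sharp constant between $9/4$ and $4$ is open, as is the question whether equal amplitudes lower it.

Our examples are tuned to the Fresnel zones of one point and say nothing about random clouds. They also leave open what can be achieved under stochastic noise, or from noiseless data by pursuits that take more than $|I|$ steps and discard wrong atoms.

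\end{document}
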